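# Uniform Non-oscillation of Small Constant Gradient Steps for Semialgebraic Functions and Degenerate Polynomial Complementarity Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Active-set Newton methods for degenerate complementarity problems often fall back on gradient steps, which are suspected of zigzagging. We prove that small constant steps can zigzag only a bounded number of times. Let $f$ be a semialgebraic function on $\mathbb R^n$ with $L$-Lipschitz gradient, and let the step size be constant and at most $\theta/L$, where $\theta<1$. Then the gradient iterates enter or leave a given semialgebraic set at most $N$ times. Here $N$ depends only on $\theta$, $n$, and the number and degrees of the polynomials that describe $f$ and the set. The theorem holds for families definable in any polynomially bounded o-minimal structure. For the Fischer–Burmeister merit function of a polynomial complementarity problem, it bounds the number of changes of the estimated degenerate set and the total turning angle along bounded runs with sufficiently small constant step. No monotonicity, regularity or strict complementarity is needed. In the limit of zero step, a trajectory of a polynomial gradient field meets an algebraic hypersurface not containing it in a number of points bounded by the dimension and the degrees alone. The bounds are not explicit.**

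***Index Terms*— NCP; degenerate solution; active-set strategy; gradient method; zigzag; non-oscillation; o-minimal structure**

## I. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP(F) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

Its solutions are the zeros of the Fischer–Burmeister merit function

$$\Psi(x)=\tfrac12|\Phi(x)|^2,\qquad \Phi_i(x)=\sqrt{x_i^2+F_i(x)^2}-x_i-F_i(x). \tag{2}$$

**Definition 1:** The degenerate set of a solution $x^*$ is $\beta=\{i: x_i^*=F_i(x^*)=0\}$. The solution is degenerate when $\beta\ne\emptyset$.

Following Facchinei, Fischer and Kanzow [2], one can estimate $\beta$ from an iterate $x^k$ by

$$I_k=\big\{i:\ |(x_i^k,F_i(x^k))|\le\min\{\delta,|\Phi(x^k)|^\nu\}\big\}, \tag{3}$$

where $\delta>0$ and $0<\nu<1$. Such estimates are known to be eventually correct under regularity or error bound conditions [1], [2], [4]. Kanzow and Qi [3] combined an estimate of this kind with Newton steps, and used gradient steps as a safeguard. Yu [1] replaced the safeguard by a second linear system, partly because gradient steps may zigzag, and reported more robust identification in experiments.

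With exact line search, zigzagging occurs already for quadratics [5]. With a small constant step it does not occur for quadratics. This leaves the question whether nonlinearity and degeneracy can themselves make the steps, or the estimated index sets, oscillate.

Results on identification do not answer this question. They assume strict complementarity, as in [6], or they identify a union of manifolds under an error bound, as in [7]. Uniform switching bounds for piecewise affine systems [8] concern finite time intervals.

The question is also a discrete form of the non-oscillation conjecture for gradient trajectories, which strengthens Thom's gradient conjecture. Bounded definable trajectories have finite length [9], with uniform bounds [10], and bounded descent sequences of analytic functions converge [11]. The gradient conjecture was proved in [12]. Two recent preprints prove non-oscillation of continuous trajectories for analytic [13] and definable [14] potentials. We know of no corresponding theorem for the gradient iteration, and of no oscillation bound at this level of generality that is uniform in the data.

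In this paper we prove both, for constant steps of size at most $\theta/L$ with $\theta<1$. The bound is independent of the coefficients, the starting point, the step size and the length of the run.

We borrow two ideas. Measuring the orbit against a definable graph, over coordinates that are already known not to oscillate, comes from [13]. Building a Lyapunov function from a curve of least slope comes from [9], [10]. No theorem of [13] or [14] is used. Our main tool is a discrete energy in moving coordinates, for which one inequality controls the motion across the graph and another controls the motion along it.

Section II collects the background, and Section III states the results. Section IV analyzes one step near a graph. Section V proves the main theorem. Section VI proves the corollaries and gives examples.

## II. Preliminary

Fix an o-minimal structure on the real field that is polynomially bounded, meaning that each definable function of one variable is eventually bounded by a power. The semialgebraic sets are an example. So are the globally subanalytic sets, which include the graphs of analytic functions restricted to closed balls.

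We use the following standard facts [15], [16]:

- definable choice, piecewise monotonicity and $C^p$ cell decomposition, with boundedly many pieces in a family;
- the extreme value and mean value theorems;
- a definable set has finitely many definably connected components, each definably path connected.

They hold in every elementary extension of the structure. So does the next result, which follows from Lipschitz cell decomposition and McShane's extension formula.

**Proposition 2:** ([18]) A definable subset of dimension $d$ of $n$-space is contained in a finite union of sets of the following kind. After an orthogonal change of coordinates, each is the graph of a definable map on $d$-space whose Lipschitz constant depends only on $n$.

Let $M$ be a proper elementary extension of $\mathbb R$, and $K$ an elementary extension of $M$. In $K$ we write $u\lesssim w$ or $u=O(w)$ if $|u|\le C|w|$ for some real $C$, and $u\asymp w$ if also $w\lesssim u$. We write $u=o(w)$ if $|u|\le\varepsilon|w|$ for every real $\varepsilon>0$. An element $u\lesssim1$ is called *bounded*.

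A finite supremum of a nonnegative definable function is at most twice one of its values. Hence a definable estimate of the form $O(\cdot)$ or $o(\cdot)$ that holds at each point of a definable set holds uniformly on it. We use this without comment.

An $M$-definable subset of $m$-space is *thin* if its dimension is less than $m$. Let $K=M\langle z\rangle$ be the definable closure of $M$ and a point $z\in K^m$ that is *generic*, that is, lies in no thin set. Each element of $K$ is $g(z)$ for an $M$-definable function $g$, so it has a well defined gradient $\nabla g\in K^m$.

Write $\tilde z\equiv z$ if the two points lie in the same $M$-definable sets. If $\tilde z\in K^m$ and $\tilde z\equiv z$, then $g(z)\mapsto g(\tilde z)$ is an automorphism of $K$; it is onto by the exchange property [17]. It preserves $O(\cdot)$ and $o(\cdot)$, and it changes bounded elements by $o(1)$. Call $r>0$ *small* if $z+w\equiv z$ for all $w\lesssim r$.

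**Lemma 3:** Let $g\in K$.

(i) If $\partial_ig\ne0$, then $|g/\partial_ig|$ is not small. Hence $r\nabla g=o(g)$ for every small $r$.

(ii) Let $\tilde z$, possibly in an extension of $K$, satisfy $\tilde z-z=o(\operatorname{dist}(z,W))$ for every thin $W$. Then $\tilde z\equiv z$ and $g(\tilde z)=(1+o(1))g(z)$.

*Proof:* Suppose $r=|g/\partial_ig|$ is small. Then $\nabla r=o(1)$. Otherwise an inequality $\pm\partial_jr\ge c$ with real $c>0$ would persist, together with $r>0$, at $z+se_j$ for all $|s|\le2r/c$, which is impossible.

So for each real $C$ and a suitable sign, the function $s\mapsto g(z\pm sre_i)/g(z)$ has logarithmic derivative in $[1/2,2]$ on $[0,C]$. By transfer, one real definable family contains such a function $g_C$ for every $C$, with $g_C(0)=1$. Choose $g_C$ definably in $C$. Its pointwise limit as $C\to\infty$ is definable and at least $e^{s/2}$. This contradicts polynomial boundedness and proves (i).

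In (ii), the segment $[z,\tilde z]$ meets the boundary of no $M$-definable set, so all its points are $\equiv z$. In particular, a positive element that is $o(\operatorname{dist}(z,W))$ for every thin $W$ is small. By (i), therefore, $\nabla g\lesssim g/\operatorname{dist}(z,W)$ for some thin $W$. This inequality persists along the segment, and (ii) follows. □

## III. Description of Algorithm and Main Results

Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient, and fix $\theta\in(0,1)$.

**Algorithm 3.1**

Step 0. Choose $x^0\in\mathbb R^n$ and $0<\lambda\le\theta/L$.

Step 1. For $k=0,1,2,\dots$, set

$$x^{k+1}=x^k-\lambda\nabla f(x^k). \tag{4}$$

**Theorem 4:** Let the functions $f_c$ and the sets $X_c\subset\mathbb R^n$ form families definable in a polynomially bounded o-minimal structure, and let $\theta<1$. There is an integer $N$ with the following property. For every $c$ such that $\nabla f_c$ is Lipschitz, and every run of Algorithm 3.1 on $f_c$, the statement $x^k\in X_c$ changes its truth value at most $N$ times.

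**Corollary 5:** Let $F$ be polynomial of degree at most $D$, let $\nu$ be rational, and let $R>0$. There is $\lambda_0=\lambda_0(F,R)>0$ such that the following hold for the iteration (4) with $f=\Psi$ and $\lambda\le\lambda_0$, as long as $|x^k|\le R$.

(i) The estimate $I_k$ and the sign patterns of $x^k$, $F(x^k)$ and $x^k-F(x^k)$ change at most $N$ times.

(ii) The angles between consecutive nonzero steps sum to at most $N$.

Here $N$ depends only on $n$, $D$ and $\nu$. For affine $F$, the restriction to a ball is unnecessary. For real analytic $F$, the same conclusions hold with $N$ depending on $F$, $R$ and $\nu$.

**Corollary 6:** For families as in Theorem 4 there is $N$ such that, whenever $\nabla f_c$ is locally Lipschitz, every trajectory of $\dot x=-\nabla f_c(x)$ enters or leaves $X_c$ at most $N$ times. In particular, if $f$ and $p$ are polynomials of degree at most $D$, a gradient trajectory of $f$ either lies in $\{p=0\}$ or meets it in at most $N(n,D)$ points.

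We write (4) as $x^{k+1}=Tx^k$, where $T=\nabla h$ and $h=\frac12|x|^2-\lambda f$. The proof uses only that $h$ is definable and convex, and that $T$ is a bijection with

$$(1-\theta)|x-y|\le|Tx-Ty|\le2|x-y|.$$

## IV. Local Analysis

In this section $h$ is $M$-definable and has the properties just listed. Let $\pi$ be the projection onto the first $d$ coordinates. Let $P$ be an $M$-definable map from $d$-space to $n$-space, with a real Lipschitz constant and with $\pi P(a)=a$. Denote its image by $Z$, and put $\rho(x)=\operatorname{dist}(x,Z)$.

**Definition 7:** A *tube* consists of a field $K=M\langle z\rangle$ with generic base point $z$, a centre $b$ and a radius $\omega$, of one of two kinds.

- *Ball tube:* $z=a$, $b=P(a)$, and $\omega\in K$ is small.
- *Sphere tube:* $z=(a,r)$, $b=P(a)$, $\omega=r>0$, and $(\tilde a,\tilde r)\equiv z$ whenever $\tilde a-a\lesssim r$ and $0<\tilde r\asymp r$.

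In either kind,

$$\omega\nabla g\lesssim g\ \text{ for all } g\in K,\qquad \omega\nabla\varphi=o(1)\ \text{ for all bounded }\varphi\in K. \tag{5}$$

In a ball tube, Lemma 3 gives the stronger estimate $\omega\nabla g=o(g)$, and so $\nabla\omega=o(1)$. In a sphere tube every positive $o(r)$ is small, which gives the first estimate. If the second failed, moving one coordinate of $z$ by $r$ would change $\varphi$ by more than $o(1)$.

Put $Y=(b,\omega)$, $\kappa=DY$ and $\eta^\sharp=(\eta,\frac12(|\eta|^2-1))$. We say that $x\in K^n$ *lies over* a point $\tilde z\equiv z$ if

$$x=b(\tilde z)+\omega(\tilde z)\eta,\qquad \eta\text{ is bounded},\qquad \kappa(\tilde z)^T\eta^\sharp=0. \tag{6}$$

In a sphere tube, this says that $\eta$ is a unit normal to $Z$. In a ball tube, it reads

$$DP^T(x-P)+\tfrac12\big(|x-P|^2/\omega-\omega\big)\nabla\omega=0.$$

For $x-b\lesssim\omega$, regard this as an equation for a base point $\tilde a$ with $\tilde a-a\lesssim\omega$. With or without the second term, its Jacobian is $-DP(a)^TDP(a)+o(1)$. So it has exactly one solution, whose derivative in $x$ is $(DP^TDP)^{-1}DP^T+o(1)$.

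Without the second term, the solution is the parameter $a(x)$ of the point of $Z$ nearest to $x$. Thus the base point $z(x)$ and the vector $\eta(x)$ are given by $M$-definable functions, and $z(x)$ is Lipschitz. In a sphere tube, $z(x)=(a(x),\rho(x))$.

For the rest of the section we assume that the tube is *invariant*. This means that for every $x$ over $z$, the point $Tx$ lies over some $z'\equiv z$ with $\omega(z')\asymp\omega$. Primes refer to $Tx$. Put $\xi=(\eta,\kappa)$, and define the *speed* $S$ and the *energy* $g$ by

$$S(x)=|\xi'-\xi|,\qquad G(x)=h(x)-h(b)-\omega\,\eta^\sharp\cdot Y(z'),\qquad g=G/\omega^2. \tag{7}$$

Both $S$ and $g$ are bounded, since $Tb-b'\lesssim\omega$.

Let $\sigma_x$ be the automorphism that sends $z$ to $z'$, and put $\Delta_x\varphi=\sigma_x\varphi-\varphi$. The set of *drifts* at $x$ is

$$\mathcal D(x)=\{w\in K:\ |w|\le|\Delta_x\varphi|\text{ for some bounded }\varphi\in K\}.$$

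It is a convex additive group, and its elements are $o(1)$. Whatever is proved over $z$ also holds over every $\tilde z\equiv z$, with elements of $K$ read as functions of the base point.

**Lemma 8:** (a) Let $p=\kappa^T\big(Y(z')-(Tb,0)\big)$. Along definable curves in the tube, outside finitely many points,

$$dG=p\cdot dz+O(\omega S|dx|). \tag{8}$$

Also $p=\nabla[G(x)]+O(\omega S)$, where $G(x)$ is regarded as an element of $K$. The constants depend only on the Lipschitz constants of $P$ and $T$ and on bounds for $\eta$ and $\omega'/\omega$.

(b) For $x,\tilde x$ over $z$, put $H=|g(x)-g(\tilde x)|+S(x)+S(\tilde x)$. Then

$$z'-\tilde z'\lesssim\omega H, \tag{9}$$

$$\Delta_x\varphi-\Delta_{\tilde x}\varphi=o(H)\quad\text{for all bounded }\varphi. \tag{10}$$

(c) Let $\hat x$ lie over $z'$, and put $e=|\xi(\hat x)-\xi(x)|+|\xi(T\hat x)-\xi(Tx)|$. Then, with real $c,C>0$,

$$g(Tx)\ge g(\hat x)+cS(x)^2-Ce^2. \tag{11}$$

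*Proof:* (a) Differentiate (7), using $\nabla h(x)=b'+\omega'\eta'$ and $\eta^\sharp\cdot dY=0$. This gives

$$dG=(b'-Tb)\cdot db+\omega'd\omega+\omega'(\eta'-\eta)\cdot dx-\omega\,\eta^\sharp\cdot(\kappa'-\kappa)\,dz'.$$

Since $dz'\lesssim|dx|$, we obtain (8). The point $x\in K^n$ is itself a function of $z$, with derivative $Db+\eta\,D\omega+o(1)$ by (5). Applying (8) to this function gives the formula for $p$.

(b) By (a) and (5), $p-\tilde p\lesssim\omega H$. The segment $[z',\tilde z']$ consists of points $\equiv z$, so

$$p-\tilde p=(\kappa^T\kappa+o(1))(z'-\tilde z').$$

As $\kappa^T\kappa\succeq I$, this proves (9). Then (10) follows from (5) and the mean value theorem.

(c) For $x,\tilde x$ over the same base point, convexity of $h$ gives

$$G(\tilde x)-G(x)\ge\tfrac12\omega\omega'\big(|\eta'-\eta|^2-|\eta'-\tilde\eta|^2\big)-\omega\,\tilde\eta^\sharp\cdot\big(Y(\tilde z')-Y(z')\big).$$

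We have $\kappa^T\tilde\eta^\sharp=0$ and $\tilde z'-z'\lesssim\omega|\tilde\eta-\eta|$. Hence the last term is

$$\lesssim\ \omega^2|\tilde\eta-\eta|\,\big(|\kappa'-\kappa|+o(|\tilde\eta-\eta|)\big).$$

Apply this over $z'$, with $(\hat x,Tx)$ in place of $(x,\tilde x)$. The quantities $|\kappa(T\hat x)-\kappa(\hat x)|$ and $|\eta(T\hat x)-\eta(Tx)|$ are at most $e$. The quantities $|\eta(T\hat x)-\eta(\hat x)|$ and $|\eta(Tx)-\eta(\hat x)|$ are $S(x)+O(e)$. This yields (11). □

Fix a real $R\ge1$, and let $\mathcal F$ be the closed set of points over $z$ with $|\eta|\le R$. The continuous definable function $S$ has finitely many locally minimal values on $\mathcal F$. Choose one point in each component of each corresponding level set, and call these points *anchors*.

Every component of a sublevel set of $S$ contains an anchor. So each $x\in\mathcal F$ is joined to an anchor $x_i$ by a definable path on which $S\le S(x)$. The coordinates of $\eta$ are piecewise monotone on this path, so they have bounded variation. By (8),

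$$|g(x)-g(x_i)|+S(x_i)\lesssim S(x). \tag{12}$$

Call $c\in K$ a *barrier* if $g(x)\ge c$ implies $g(Tx)\ge\sigma_xc$ for all $x\in\mathcal F$.

**Lemma 9:** Let $x_0\in\mathcal F$, and let $\Gamma>0$ be bounded. Suppose that $S(x_0)\lesssim\Gamma$ and that all drifts at $x_0$ are $o(\Gamma)$. Then every interval of length $\asymp\Gamma$ within distance $O(\Gamma)$ of $g(x_0)$ contains a barrier.

*Proof:* Choose $c$ in the interval at distance $\gtrsim\Gamma$ from the energies of all anchors. Let $u=g(x)-c\ge0$ and $Q=u+S(x)$. By (12), $\Gamma\lesssim Q$. So by (10), all drifts at $x$ are $o(Q)$.

Apply (11) with $\hat x=\sigma_xx$, for which $T\hat x=\sigma_x(Tx)$. It gives

$$g(Tx)-\sigma_xc\ \ge\ \sigma_xu+c_0S(x)^2-o(Q^2)$$

with a real $c_0>0$. If $S(x)\asymp Q$, the right side is nonnegative because $\sigma_xu\ge0$. Otherwise $\sigma_xu=u+o(Q)\asymp Q$, and it is again nonnegative. □

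**Lemma 10:** There are anchors $x_1,\dots,x_J$, with energies $g_1<\dots<g_J$ and speeds $S_j$, that have the following properties.

(i) For $j<l$, the speeds and drifts at $x_j$ and $x_l$ are $o(g_l-g_j)$.

(ii) Consecutive energies are separated by barriers. These cut $\mathcal F$ into *zones* $1,\dots,J$, and $T$ never lowers the zone index.

(iii) There are $0\le v_j\in\mathcal D(x_j)$ such that, on zone $j$,

$$|g(x)-g_j|+S_j\lesssim S(x)+v_j. \tag{13}$$

*Proof:* Say that an anchor $x_j$ *serves* $x$ if (13) holds for some $0\le v_j\in\mathcal D(x_j)$. This relation is transitive. Indeed, if $x_l$ serves $x_j$, then (10) gives $v_j\le w+o(S_j+v_l)$ with $w\in\mathcal D(x_l)$, and the term $o(S_j)$ is absorbed by the left side of (13).

Delete, one at a time, anchors that are served by another remaining anchor. By (12), every point is still served, and finitely many choices of $v_j$ suffice. For each $j$, take the largest.

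Let $x_j\ne x_l$ remain, with $S_l\le S_j$, and put $\Gamma=|g_l-g_j|$. Since $x_l$ does not serve $x_j$, we have $\Gamma>0$, and $S_j$ and all drifts at $x_l$ are $o(\Gamma)$. By (10), so are the drifts at $x_j$. This proves (i).

Lemma 9 gives a barrier in the middle third of each gap, which proves (ii). If a point $x$ of zone $j$ is served by $x_l$ with $l\ne j$, then $|g(x)-g_l|\ge|g_j-g_l|/3$. By (i), $|g_j-g_l|+v_l\lesssim S(x)$. So (13) also holds for $j$. □

**Proposition 11:** For each $j$ there is an $M$-definable function $V_j$, bounded on $\mathcal F$, such that

$$V_j(Tx)-V_j(x)\ge c\,(S(x)+v_j) \tag{14}$$

for all $x$ in zone $j$ with $|\eta'|\le R$. Here $c>0$ is real.

*Proof:* Write $\mathcal D=\mathcal D(x_j)$. By (10) and (13), on zone $j$,

$$\Delta_x\varphi=\Delta_{x_j}\varphi+o(S+v_j)\quad\text{for all bounded }\varphi. \tag{15}$$

Fix an interval with real endpoints that contains $g(\mathcal F)$. For $y$ in it, put

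$$\mu(y)=\min\{S(x)+|w|:\ x\in\mathcal F,\ g(x)+w|w|=y\}.$$

Choose minimizers definably in $y$. Differentiating the constraint and using (8), we get $1\lesssim\mu\,(|\dot\eta|+|\dot w|)$ outside a finite set. Sum the variations of the coordinates of $(\eta,w)$ over their monotone $C^1$ pieces. This gives a bounded, continuous, increasing definable function $\psi_0$ with $\dot\psi_0\gtrsim1/\mu$.

For $0\le\tau\le1$, let $\psi_\tau$ vanish at the left endpoint and have derivative $\min\{\dot\psi_0,1/\tau\}$. Let $\ell_\tau$ be its value at the right endpoint. These functions are definable in $\tau$, and $|\psi_\tau-\psi_{\hat\tau}|\le|\ell_\tau-\ell_{\hat\tau}|$.

Consider the bounded vector

$$\Theta(x,\tau)=\big(\xi(x),\ \xi(Tx),\ \tau,\ \psi_\tau(g(x)),\ \ell_\tau\big),$$

where $\psi$ and $\ell$ are formed over the base point of $x$. Let $e(x,\tau)$ be the infimum of $|\Theta(\hat x,\hat\tau)-\Theta(x,\tau)|$ over $\hat x\in\sigma_x\mathcal F$ and $\hat\tau\in[0,1]$.

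Fix a real $\varepsilon>0$, to be taken sufficiently close to $0$. The choice $(\sigma_xx,\sigma_x\tau)$ and (15) show that $(e-\varepsilon S)_+$ takes values in $\mathcal D$ on zone $j$. Hence its supremum lies in $\mathcal D$. So there is a single $v\in\mathcal D$, with $v\ge v_j$, such that $e\le\varepsilon S+v$ for all such $x$ and all $\tau$. We take $v>0$ unless $\mathcal D=\{0\}$. If $S(x)+v=0$, then (15) gives $Tx=x$, and there is nothing to prove.

Now set $\tau=5v$ and $V_0(x)=\psi_\tau(g(x))$. Given $x$, choose $(\hat x,\hat\tau)$ whose $\Theta$ is within $\delta_0=2(\varepsilon S+v)$ of $\Theta(x,\tau)$. By (11),

$$g(Tx)\ge g(\hat x)+c_1S^2-C_1v^2.$$

Fix $C_2$ with $c_1C_2^2\ge2C_1$, and require $\varepsilon C_2\le1$. There are two cases.

- If $S\ge C_2v$, the energy rises from $g(\hat x)$ by at least $c_1S^2/2$. On $[g(\hat x),g(\hat x)+c_1S^2/2]$ we have $\mu\lesssim S(\hat x)+S\lesssim S$. Also $\hat\tau\lesssim S$. So $\psi_{\hat\tau}$ rises by at least $c_2S$.
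- If $S<C_2v$, then $\delta_0\le4v$, and so $\hat\tau\ge v$. Hence $\psi_{\hat\tau}$ falls by at most $C_1v$.

In both cases $\psi_{\hat\tau}(g(Tx))\ge\psi_{\hat\tau}(g(\hat x))+c_2S-C_3v$, with constants independent of $\varepsilon$. Replacing $\hat\tau$ by $\sigma_x\tau$ on the left costs at most $\delta_0+|\Delta_x\ell_\tau|$. If $\varepsilon\le c_2/16$, it follows from (15) that

$$V_0(Tx)-V_0(x)\ge c_2S-C_3v-2\delta_0-|\Delta_x\ell_\tau|\ge\tfrac12c_2S-w$$

for a fixed $w\in\mathcal D$ with $w\ge v$. Choose a bounded $\varphi$ with $\Delta_{x_j}\varphi\ge2w$. By (15), the function $V_j(x)=V_0(x)+\varphi(z(x))$ satisfies (14). □

## V. Global Analysis

Suppose that Theorem 4 fails. Then there is a sequence of instances, indexed by $\iota\in\mathbb N$, whose orbits have unboundedly many changes of membership. Extend the orbits to all $k\in\mathbb Z$ by $T^{-1}$. Take an ultrafilter on $\mathbb N$ along which the number of changes tends to infinity, and let $M$ be the corresponding ultrapower. The data of the instances become $M$-definable objects $h$, $T$ and $X$.

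A *range* is a sequence of finite integer intervals, one for each instance. It is *large* if the number of changes that it contains tends to infinity along the ultrafilter. By Zorn's lemma, fix a maximal family $\mathcal R$ of large ranges that is closed under intersection. By maximality, if a member of $\mathcal R$ is cut into boundedly many ranges, then one of them belongs to $\mathcal R$.

A statement about $k$ holds *eventually* if it holds throughout some range of $\mathcal R$, for almost all $\iota$. It holds *frequently* if its negation does not hold eventually. Both notions are unchanged by the shifts $k\mapsto k\pm1$. For sequences, the symbols $\lesssim$ and $o(\cdot)$ and all limits refer to eventual inequalities. By the cutting property, a bounded sequence with bounded variation on a range of $\mathcal R$ has a real limit.

A sequence is *tame* if its membership in every $M$-definable set is eventually constant. An $M$-definable function of a tame sequence has a limit in $[-\infty,\infty]$. The germs of these functions form an elementary extension of $M$, in which a formula holds exactly when it holds eventually along the sequence. We shall prove that $x^k$ is tame, which contradicts the choice of $X$.

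Call an $M$-definable set $Z$ *resolved* if $\operatorname{dist}(x^k,Z)>0$ eventually and some tame sequence $y^k$ satisfies

$$x^k-y^k=o(\operatorname{dist}(x^k,Z)).$$

The empty set counts as resolved, and subsets of resolved sets are resolved.

Suppose that $y^k$ resolves $Z_1$. For any $Z_2$, the ratio $\operatorname{dist}(x^k,Z_2)/\operatorname{dist}(x^k,Z_1)$ has the same limit as the corresponding ratio for $y^k$. If this limit is positive, then $y^k$ resolves $Z_1\cup Z_2$. Hence finite unions of resolved sets are resolved, and the limit is zero when $Z_2$ is unresolved.

The whole space is unresolved. Choose an unresolved set $Z$ of least dimension $d$. By Proposition 2, we may take it to be the image of a Lipschitz map $P$ as in Section IV. Put $a_k=\pi x^k$ and $\rho_k=\rho(x^k)$.

**Lemma 12:** The sequence $a_k$ is tame. For every thin $W$, eventually $a_k\notin W$, and

$$\rho_{k-1}+\rho_k=o(\operatorname{dist}(a_k,W)).$$

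*Proof:* The set $P(W)$ has dimension less than $d$, so it is resolved by some $y^k$. Hence $\rho_k=o(\operatorname{dist}(x^k,P(W)))$. Since $x^k-P(a_k)\lesssim\rho_k$, this distance is $\asymp\operatorname{dist}(a_k,W)$. The same argument for $T^{-1}P(W)$ gives the estimate for $\rho_{k-1}$.

Now let $W$ be the boundary of an $M$-definable set. Since $a_k-\pi y^k=o(\operatorname{dist}(a_k,W))$, the points $a_k$ and $\pi y^k$ eventually have the same membership in that set. So $a_k$ is tame. □

Let $K=M\langle a\rangle$ be the field of germs. Its generator $a$ is generic. Since $a_{k+1}-\pi TP(a_k)\lesssim\rho_k$, the map $a\mapsto\pi TP(a)$ induces an automorphism $\sigma$ of $K$. The proof of Lemma 3(ii) shows that

$$\omega(a_{k+1})=(1+o(1))\,(\sigma\omega)(a_k)\quad\text{for all }\omega\in K.$$

Put $\omega_\pm=\rho(T^{\pm1}P(a))\in K$. The Lipschitz bounds give, for all $x$,

$$\rho(Tx)\lesssim\rho(x)+\omega_+(\pi x),\qquad \rho(x)\lesssim\rho(Tx)+\omega_-(\pi Tx),\qquad \omega_+(\pi x)\lesssim\rho(x)+\rho(Tx). \tag{16}$$

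The sequences $y_\pm^k=T^{\pm1}P(a_{k\mp1})$ are tame, and $x^k-y_\pm^k\lesssim\rho_{k\mp1}$.

A small $\omega$ with $\sigma\omega\asymp\omega$ and $\omega_+\lesssim\omega$ defines an invariant ball tube. On iterates with $\rho_k\lesssim\omega$, the base points $z(x^k)$ eventually satisfy each formula that $a$ satisfies. So Lemma 10 and Proposition 11 apply to runs of consecutive iterates in this tube. Writing $E=S+v_j$ on zone $j$, we obtain for such runs

$$\sum_kE(x^k)\lesssim1,\qquad \sum_{x^k\text{ in zone }j}w(z(x^k))=o(1)\quad\text{for }0\le w\in\mathcal D(x_j). \tag{17}$$

The second estimate follows by summing (15), because $\varphi(z(x^k))$ converges.

**Lemma 13:** If $0<\omega\in K$ and $\rho_k\lesssim\omega$, then $\rho_k=o(\omega)$.

*Proof:* Suppose not. Then $\omega$ is small, by Lemma 12. We construct a tame $y^k$ with $x^k-y^k=o(\omega)$.

If $\omega=o(\sigma\omega)$, take $y_+^k$. If $\sigma\omega=o(\omega)$, take $y_-^k$. Otherwise $\sigma\omega\asymp\omega$, and (16) gives $\omega_+\lesssim\omega$. The orbit then stays eventually in an invariant ball tube. By (17), $\eta(x^k)$ has a limit $\eta^*\in\mathbb R^n$, and we take $y^k=(P+\omega\eta^*)(z(x^k))$.

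In each case $\rho_k/\omega$ has the same limit as $\rho(y^k)/\omega(\pi y^k)$. This limit is nonzero, so $y^k$ resolves $Z$, a contradiction. □

Call a positive $\omega\in K$ *upper* if $\rho_k=o(\omega)$, and *lower* otherwise. Each class is closed under $\asymp$. Lower elements are small. If $\omega$ is lower, then by Lemma 13, $\rho_k\ge C\omega$ frequently for every real $C$.

Adjoin to $K$ an element $r>0$ that lies above all lower elements and below all upper elements.

**Lemma 14:** Neither $\omega_+$ nor $\omega_-$ is upper, and $(a,r)$ is the base point of an invariant sphere tube.

*Proof:* If $\omega_\pm$ were upper, then $y_\pm^k$ would resolve $Z$. By (16), it follows that $\omega$ is upper exactly when $\sigma\omega$ is.

Each $\operatorname{dist}(a,W)$ is upper, by Lemma 12. So Lemma 3(ii) applies to all $\tilde a$ with $\tilde a-a\lesssim r$. If $\tilde r\asymp r$, then $\tilde r$ compares with each $\omega(\tilde a)$ as $r$ compares with $\omega(a)$. By o-minimality, $(\tilde a,\tilde r)\equiv(a,r)$.

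For $x$ over $(a,r)$, (16) gives $\rho(Tx)\asymp r$ and $a(Tx)-\sigma a\lesssim r$. Since $\sigma$ preserves the two classes, the same comparison gives $z(Tx)\equiv(a,r)$. □

It remains to rule out repeated returns of the orbit to a lower scale. For this we compare the two kinds of tube.

**Lemma 15:** For every lower $\omega$, eventually $\rho_k>\omega$.

*Proof:* Suppose that $\rho_k$ is frequently below some lower element.

*Step 1: a band.* Take the zones of the sphere tube. For a pair $j<l$, put

$$\Gamma=g_l-g_j,\qquad A_i=\{x:\ S(x)+|g(x)-g_i|\le\Gamma/10\}\quad(i=j,l).$$

The following statements hold over $(a,r)$, with one real constant $C$.

(B1) The zone index does not decrease, and (9), (13) and (14) hold. Moreover $|V_j|\le C$, $C^{-1}\le r'/r\le C$ and $|r\partial_r\Gamma|\le C\Gamma$.

(B2) We have $x_i\in A_i$. For $r/2\le\tilde r\le2r$, the parts of $A_i$ over $(a,r)$ and over $(a,\tilde r)$ are within Hausdorff distance $2|\tilde r-r|$.

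For (B2), apply the automorphism $r\mapsto\tilde r$, and note that $|\partial_rx|=1+o(1)$ by (5).

Below, $C'$ denotes constants that depend only on $C$ and on the Lipschitz constants of $P$ and $T^{\pm1}$. Fix a real $\varepsilon>0$ that is sufficiently close to $0$ in terms of these constants. Then we also have:

(B3) Either $\Gamma\le\varepsilon^2$, or $r'(x_l)\ge r'(x_j)+r\Gamma$.

Indeed, suppose $\Gamma>\varepsilon^2$. Then $r\partial_r\Gamma=o(\Gamma)$ by (5). The $r$-component of $p$ is $r'$, so Lemmas 8(a) and 10(i) give

$$r'(x_l)-r'(x_j)=\partial_r(r^2\Gamma)+o(r\Gamma)=(2+o(1))\,r\Gamma.$$

By o-minimality, (B1)–(B3) hold in $K$ for all radii from some lower $\omega_0$ up to some upper element or $\infty$. So they eventually apply to every iterate in the *band* $\{\rho(x)\ge\omega_0(a(x))\}$. Enlarge $\omega_0$ so that $\omega_0\ge\omega_+$ and the orbit is frequently below the band. Put

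$$q(x)=\rho(x)/\omega_0(a(x)),\qquad m(x)=q(Tx)/q(x)-1,\qquad m_j=m(x_j),$$

and write $t=\log q$ along the orbit.

We have $1/C'\le\sigma\omega_0/\omega_0\le C'$. If the ratio were smaller, $q$ would increase at every step in the band, and the orbit could not leave it. If it were larger, then by (16) the orbit could not enter it. So steps that start in the band change $t$ by at most $C'$, and steps that enter it land at $t\le C'$.

For bounded $q\ge1$, (B1) and Lemma 3 give

$$|m-m_j|\le C'E\ \text{ on zone }j,\qquad |m-m_i|\le C'\Gamma\ \text{ on }A_i,\qquad |m_l-m_j|\le C'\Gamma. \tag{18}$$

The second alternative in (B3) gives $m_l>m_j$. By o-minimality, after multiplying $\omega_0$ by a real constant, we may assume that each $m_j$ has constant sign for all bounded $q\ge1$.

*Step 2: valleys.* Let $\Lambda$ be a large real number. A *valley* is a run that starts and ends with $t\ge\Lambda$, has $t<\Lambda$ in between, and reaches $t\le0$. Every range of $\mathcal R$ contains unboundedly many valleys.

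The *descent* of a valley ends at its first point with $t\le0$, and its *ascent* begins at the last such point. By (B1), on their steps within the band, both $\sum E$ and the number of zone changes are bounded independently of $\Lambda$.

For each integer $s$ between $C'$ and $\Lambda-C'$, the descent and the ascent both cross the shell $\Sigma=\{|t-s|\le\varepsilon\}$. By a crossing we mean a run from one side to the other whose intermediate points lie in $\Sigma$. A step meets boundedly many shells. So if $\Lambda$ is large, each valley has an $s$ for which each of the two crossings stays in a single zone and has $\sum E\le\varepsilon^2$.

Let $l$ be the zone of the downward crossing and $j$ that of the upward one. By (18), $m_l<0<m_j$. In particular $j\ne l$.

We claim that eventually $l<j$ in every valley. Between consecutive valleys the orbit stays in the band, so the index $j$ of one valley is at most the index $l$ of the next. The claim would thus force unboundedly many increases of the zone index. This contradiction proves the lemma.

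*Step 3: proof of the claim.* Otherwise there is a fixed triple $(s,j,l)$, with $j<l$, that occurs in every range of $\mathcal R$. Since $m_l<0<m_j$, (B3) and (18) give $\Gamma\le\varepsilon^2$ and $|m_j|+|m_l|\le C'\Gamma$. So all steps of the two crossings change $t$ by at most $C'\varepsilon^2$, and $|m|\le C'\Gamma$ on $A_j\cup A_l$.

A point of zone $j$ outside $A_j$ has $\Gamma\le C'E$. The steps from such points change $t$ by at most $C'\varepsilon^2$ in total. Therefore, on the upward crossing,

$$\sum_{x^k\in A_j\cap\Sigma}\Gamma\ \ge\ \varepsilon/C'. \tag{19}$$

In the same way, the downward crossing visits $A_l\cap\Sigma$.

Now take the ball tube with $\omega=e^s\omega_0$ and $R=2e^\Lambda$, and mark its quantities with a bar. It is invariant, and it contains the whole run from the first crossing to the second. Put $\Gamma_0=\Gamma(a,\omega)\in K$. On $\Sigma$, the function $\Gamma$ is within a factor $2$ of $\Gamma_0$.

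We first show that for each $K$-point $x\in(A_j\cup A_l)\cap\Sigma$ of the tube,

$$\bar S(x)\le C'\Gamma_0+w\quad\text{for some }w\in\bar{\mathcal D}(x). \tag{20}$$

Put $\zeta(x)=(x-P(a(x)))/\omega(a(x))$. Then $|\zeta(Tx)-\zeta(x)|\le C'(|m|+S)\le C'\Gamma_0$. For two points over the same base point of the ball tube, (6) shows that their difference is normal to $Z$ up to a relative error $o(1)$. So their differences in $\zeta$ and in $\bar\eta$ agree up to a relative error $o(1)$. Applying this to $Tx$ and $\bar\sigma_xx$ gives

$$\bar S\le2|\zeta(Tx)-\zeta(x)|+2|\bar\Delta_x\zeta|+|\bar\Delta_x\bar\eta|+|\bar\Delta_x\bar\kappa|,$$

which proves (20).

By (17), the ball zones $i$ with $\Gamma_0\in\bar{\mathcal D}(\bar x_i)$ contribute $o(1)$ to (19). So the orbit frequently visits $A_j\cap\Sigma$ within a ball zone whose anchor has all drifts $o(\Gamma_0)$. By transfer, that zone contains a $K$-point $x_0\in A_j\cap\Sigma$ over $a$. By (15) and (20), $\bar S(x_0)\lesssim\Gamma_0$, and all drifts at $x_0$ are $o(\Gamma_0)$.

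Define $U=(\bar g-\bar g(x_0))/\Gamma_0$, reading $\bar g(x_0)$ and $\Gamma_0$ as functions of the base point. By (10) and (20),

$$\bar S\le(C'+o(|U|))\,\Gamma_0\quad\text{on }(A_j\cup A_l)\cap\Sigma.$$

Lemma 8(a) shows that the differential of $\bar G-\bar G(x_0)$ at $x$ is

$$\nabla[\bar G(x)-\bar G(x_0)]\cdot d\bar z+O(\omega\bar S|dx|).$$

By Lemma 3(i), $U$ therefore has local Lipschitz constant $(C'+o(|U|))/\omega$ at each point of $(A_j\cup A_l)\cap\Sigma$.

Consider the maximum and the minimum of $U$ on the part of $A_i$ over $(a,r)$, as functions of $r$. By (B2) they are continuous, and their derivatives are at most $(C'+o(|\text{value}|))/\omega$ in absolute value. Across $\Sigma$, each therefore differs from its value $u_*$ at $r=\omega$ by at most $C'\varepsilon+o(|u_*|)$.

At $r=\omega$ we have $|\eta|=1$, so the two tubes assign the same centre and the same $\eta$ to $x$. By (6), the centres that they assign to $Tx$ differ by $O(\omega|\nabla\omega||m|)=o(\omega\Gamma_0)$. Hence (7) gives $\bar g=g+o(\Gamma_0)$ there.

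Put $u=(g_j(a,\omega)-\bar g(x_0))/\Gamma_0$. At $r=\omega$, the function $U$ is within $1/10+o(1)$ of $u$ on $A_j$, and within $1/10+o(1)$ of $u+1$ on $A_l$. Since $U(x_0)=0$, the element $u$ is bounded. Let $u_0$ be the real number with $u-u_0=o(1)$. By the choice of $\varepsilon$,

$$U\le u_0+\tfrac14\ \text{ on }A_j\cap\Sigma,\qquad U\ge u_0+\tfrac34\ \text{ on }A_l\cap\Sigma.$$

Lemma 9, applied to $x_0$ and $\Gamma_0$, gives a barrier of the ball tube at a level of $U$ between $u_0+\frac13$ and $u_0+\frac23$. In our valley the orbit passes from above this barrier to below it without leaving the ball tube. This is eventually impossible, and the claim follows. □

*Proof of Theorem 4:* Either $\rho_k>0$ eventually or $\rho_k=0$ eventually. If a lower element exists, this follows from Lemma 15. If none exists, then $\omega_\pm=0$ by Lemma 14, and (16) shows that $\rho_k$ and $\rho_{k+1}$ eventually vanish together.

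Suppose that $\rho_k>0$ eventually. By Lemma 15, $\rho_k$ compares with every element of $K$ as $r$ does. So the base points $(a(x^k),\rho_k)$ of the sphere tube form a tame sequence, which satisfies the same formulas as $(a,r)$. By Lemma 10 and Proposition 11, $\eta(x^k)$ has a limit $\eta^*$. The tame sequence $P(a(x^k))+\rho_k\eta^*$ then resolves $Z$, a contradiction.

Hence $x^k=P(a_k)$ eventually, and $x^k$ is tame by Lemma 12. But its membership in $X$ changes on every range of $\mathcal R$. This contradiction proves the theorem. □

## VI. Consequences and Examples

*Proof of Corollary 5:* The square of the Fischer–Burmeister function is positively homogeneous of degree two and smooth away from the origin. So its gradient is Lipschitz. Hence $\nabla\Psi$ is locally Lipschitz, and it is globally Lipschitz when $F$ is affine.

For other $F$, multiply $\Psi$ by a compactly supported, piecewise polynomial $C^2$ function of $|x|^2/R^2$ that equals $1$ near the ball. Let $L$ be a Lipschitz constant for the gradient of the product, and put $\lambda_0=1/(2L)$. For fixed $n$ and $D$, these products form one semialgebraic family. For analytic $F$, the product is globally subanalytic. The conditions in (i) are definable on the ball, so Theorem 4 proves (i).

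For (ii), put $u=\nabla\Psi/|\nabla\Psi|$, and apply Theorem 4 to the sets $\{x:u_i(Tx)\ge u_i(x)\}$. Each sequence $u_i(x^k)$ has boundedly many monotone pieces and takes values in $[-1,1]$. So its total variation is bounded, and so is the sum of the angles. □

The same argument applies to $(x-x^*)/|x-x^*|$. Thus, under the assumptions of Theorem 4, the secants of a nonconstant run that converges to $x^*$ have uniformly bounded variation, and so they converge. This is the statement of the gradient conjecture for the iteration (4).

*Proof of Corollary 6:* Cells are locally closed, so $X_c$ is a Boolean combination of boundedly many closed sets from definable families. We may therefore assume that $X_c$ is closed.

Take finitely many times at which a trajectory is alternately inside and outside $X_c$. At the outside times its distance to $X_c$ exceeds some $2\varepsilon>0$. Cut off $f_c$ outside a ball that contains this part of the trajectory. For sufficiently small $\lambda$, the Euler iterates (4) alternate as often with respect to the set $\{\operatorname{dist}(\cdot,X_c)\le\varepsilon\}$. The cut-off functions and these sets form definable families, so Theorem 4 gives the bound.

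In the polynomial case the trajectory is analytic, so the zeros of $p$ along it are isolated unless $p$ vanishes identically on it. □

**Example 1 (step size).** For $f(x)=x^2/2$ and $1<\lambda<2$, the iterates converge and change sign forever. So Theorem 4 fails for every $\theta>1$.

**Example 2 (gradient structure).** Let $F(x)=\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)(x-x^*)$, which is strongly monotone. The iteration $x\mapsto x-\lambda F(x)$ spirals around $x^*$ for every $0<\lambda<1$. By Corollary 5, small gradient steps on the merit function of the same problem do not. Definability also matters, since smooth convex functions can have spiralling gradient curves [20].

**Example 3 (growth in the dimension).** We rescale Nesterov's Chebyshev–Rosenbrock function [19]. Put $y_j=x_j/\varepsilon^{j-1}$ and

$$f(x)=\delta y_1+\tfrac12\sum_{j=2}^n\varepsilon^{2(j-1)}\big(y_j-2y_{j-1}^2+1\big)^2.$$

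As $\varepsilon\to0$, the gradient flow tends to

$$\dot y_1=-\delta,\qquad \dot y_j=-\big(y_j-2y_{j-1}^2+1\big)\quad(j\ge2).$$

Start at $y=(1,\dots,1)$. As $\delta\to0$, the coordinate $y_n$ follows the Chebyshev polynomial of degree $2^{n-1}$ in $y_1$, while $y_1$ crosses $[-1,1]$. So $x_n$ changes sign at least $2^{n-1}$ times, and $N(n,4)\ge2^{n-1}$. The same holds for (4) with sufficiently small $\lambda$.

## VII. Conclusion

For functions with Lipschitz gradient in a family definable in a polynomially bounded o-minimal structure, constant gradient steps of size at most $\theta/L$, with $\theta<1$, oscillate only a uniformly bounded number of times. For a polynomial complementarity problem, degeneracy may slow down sufficiently small steps on the merit function. It cannot make a bounded run zigzag indefinitely, and it cannot keep the estimated degenerate set from settling.

The theorem does not say when the last change occurs. Without further assumptions, it also does not say that the final estimate equals $\beta$. It does not cover line searches, projected steps or Newton-type directions. The proof is by contradiction and gives no explicit upper bound; whether $N(n,D)$ is singly exponential in $n$ remains open.
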